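\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Open Question}
\newtheorem{proposition}{Proposition}
\newcommand{\pw}{\mathit{pw}}
\newcommand{\spw}{\mathit{spw}}
\newcommand{\tw}{\mathit{tw}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\cost}{\mathit{cost}}

\title{Monotone branching programs of bounded repetition
and the pathwidth of vertex splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a graph $G$ with no isolated vertices, let $\psi(G)$ be the CNF that has a clause
$(u \vee e \vee v)$ for every edge $e=\{u,v\}$. Razgon proved that monotone
nondeterministic read $d$ times branching programs for $\psi(G)$ have size exponential
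in the $d$-pathwidth of $G$, provided that they are \emph{separable}, that is, every path
is a concatenation of at most $d$ read-once paths.

In this paper we remove the separability assumption. Let $\spw_d(G)$ be the least
pathwidth that can be achieved by splitting each vertex of $G$ into at most $d$ copies.
We prove that the smallest monotone nondeterministic (syntactic) read $d$ times branching
program for $\psi(G)$ has size between $2^{\Omega(\spw_d(G)/\log(d+1))}$ and
$O(2^{\spw_d(G)}|E(G)|)$. For fixed $d$, this determines the optimal size for every $G$
up to a polynomial. For $\psi(K_n)$ it gives the lower bound $2^{\Omega(n/(d\log(d+1)))}$.
The change of parameter is unavoidable: already for $d=2$, the bound in terms of
$d$-pathwidth is false without separability.

We also prove Razgon's conjecture that, for each fixed $d$, there are graphs of arbitrarily
large treewidth whose $d$-pathwidth is $\Omega(\tw(G)\log|V(G)|)$, and we prove it for the
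smaller parameter $\spw_d$. Consequently, the part of his theorem that was conditional on
the conjecture holds unconditionally and without separability.
\end{abstract}

\section{Introduction}

\subsection{Statement of results}
We consider monotone nondeterministic read $d$ times branching programs ($d$-MNBPs) for
the CNFs $\psi(G)$. The variables of $\psi(G)$ are the vertices and the edges of a graph
$G$ that has no isolated vertices, and every edge $e=\{u,v\}$ contributes the clause
$(u \vee e \vee v)$.

Razgon \cite{split} defined the \emph{$d$-pathwidth} $\pw_d(G)$ as the least $k$ for which
$G$ is a union of $d$ graphs of pathwidth at most $k$. His main lower bound
\cite[Theorem 5]{split} says that a \emph{separable} $d$-MNBP for $\psi(G)$ has size
$\Omega((8/7)^{\pw_d(G)/12})$. The same theorem rules out FPT-sized separable $d$-MNBPs
for CNFs of bounded treewidth, assuming a conjecture about $\pw_d$
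\cite[Conjecture 1]{split}. Whether separability is needed is Open Question 1 of \cite{split}.

We show that general $d$-MNBPs are governed by a different parameter. Split every vertex of
$G$ into at most $d$ copies and distribute its edges among the copies. The least pathwidth
of a graph obtained in this way is the \emph{$d$-split pathwidth} $\spw_d(G)$.
Our main result (Theorem \ref{th:lower}) is that, for all $G$ and $d$, every $d$-MNBP $Z$
representing $\psi(G)$ satisfies
\[
|Z| \geq 2^{\varepsilon\cdot \spw_d(G)/\log(d+1)},
\]
where $\varepsilon>0$ is an absolute constant. Conversely, size
$10\cdot 2^{\spw_d(G)}|E(G)|$ is enough (Theorem \ref{th:upper}). Since $|Z|\geq|E(G)|$
holds trivially, for fixed $d$ the lower and upper bounds are polynomially related.

The parameter $\spw_d$ cannot be replaced by $\pw_d$. We exhibit graphs with
$\pw_2(G)=\Omega(|E(G)|)$ for which $\psi(G)$ has a $2$-MNBP of linear size. So the literal
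answer to Open Question 1 of \cite{split} is negative, and Theorem \ref{th:lower} is the form
that the lower bound takes without separability.

We give two applications. First, the smallest $d$-MNBP for $\psi(K_n)$ has size between
$2^{\Omega(n/(d\log(d+1)))}$ and $O(2^{n/d}n^2)$. In particular, the lower bound
$2^{\Omega(n^b)}$ for $d=n^a$ and $a+b<1$ of \cite[Theorem 6]{split} holds for all $d$-MNBPs.
Second, we prove Conjecture 1 of \cite{split}, even for $\spw_d$ (Theorem \ref{th:conj}).
It follows that, for fixed $d$ and all sufficiently large $k$, some monotone $3$-CNFs of
primal treewidth at most $k$ require $d$-MNBPs of size $n^{\Omega(k)}$.

All our lower bounds on programs assume monotonicity. For separable programs the generic
bound of \cite{split} remains the stronger one, because it uses the larger parameter and
does not lose the factor $\log(d+1)$.

\subsection{Motivation}
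A separable program works in $d$ passes, and each pass can be analysed as a read-once
program. A general read $d$ times program has no passes. It may finish with one variable
before it starts on another, and the distances between repeated readings may have many
different orders of magnitude. The order of reading may also depend on the input. It is
natural to ask how much this freedom is worth. For monotone programs representing $\psi(G)$,
our results show that the absence of passes can give an exponential saving. In contrast,
an input-dependent order gives only a polynomial saving for fixed $d$, because the program of
Theorem \ref{th:upper} reads the variables in a fixed sequence.

\subsection{Related work}
The closest result without separability is in \cite{twotypes}. It bounds the size of a class
of programs that includes $d$-MNBPs by means of a variant of matching width, and gives
$2^{n/2^{O(d)}}$ for $\psi(K_n)$. This is superpolynomial only for $d=O(\log n)$.
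Logarithmic repetition is also the range of the bounds of \cite{BRS,LR}, which do not need
monotonicity. For read-once programs, the bound $n^{\Omega(k)}$ for CNFs of treewidth $k$
is proved in \cite{readonce}.

Unions and vertex splittings correspond to the global and folded covers of Knauer and
Ueckerdt \cite{KU}; see \cite{GSU} for a comparison of the resulting covering numbers.
Those papers fix the class of covering graphs and minimise $d$, whereas here $d$ is fixed
and the pathwidth is minimised.

Several ingredients of our proofs are borrowed. Testing a random satisfying assignment on a
matching of clauses comes from \cite{twotypes,split}. Considering all the variables read between
two nodes goes back to \cite{BRS}, and our `jumps' play the role of the uniform programs of
\cite{twotypes}. Telescoping logarithms of volume ratios over all scales is a device from
metric embeddings \cite{FRT}. Claim \ref{cl:repr} is in the spirit of the set-pair
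inequality of Bollob\'as \cite{Bol}.

\subsection{Structure of the paper}
Definitions and quoted facts are collected in Section \ref{sec:prelim}.
Section \ref{sec:graph} contains the graph-theoretical results and Section \ref{sec:upper}
the upper bound. The main theorem and its applications are in Section \ref{sec:lower}.
One lemma of that section is proved in the appendix.

\section{Preliminaries} \label{sec:prelim}
Logarithms are to base $2$.

\subsection{Models of Boolean functions}
\begin{definition}[{\bf $d$-MNBPs}]
A \emph{monotone nondeterministic branching program} $Z$ is a directed acyclic multigraph
with a unique source and a unique sink, in which some arcs are labelled with variables.
A source-sink path \emph{carries} an assignment if all its labels are true under it.
$Z$ \emph{represents} a CNF if the carried assignments are exactly the satisfying ones.
$Z$ is a \emph{$d$-MNBP} if no variable labels more than $d$ arcs of any path.
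The \emph{size} $|Z|$ is the number of arcs.
\end{definition}

Programs have nodes and arcs, while graphs have vertices and edges. Whenever we write
$\psi(G)$, the graph $G$ is non-empty and has no isolated vertices. The clause of an edge
$e=\{u,v\}$ is treated as the set $C_e=\{u,e,v\}$. The CNF $\psi(G)$ depends on all its
variables, so each of them labels an arc in any program representing $\psi(G)$.

\subsection{Graphs and their structural parameters}
We use the usual notions of treewidth $\tw(G)$ and pathwidth $\pw(G)$. The \emph{primal
treewidth} of a CNF is the treewidth of the graph in which two variables are adjacent when
they share a clause. For $\psi(G)$ it is $\max(\tw(G),2)$.

The bags of a path decomposition are indexed by consecutive integers called \emph{positions}.
The positions whose bags meet a given connected subgraph, for instance a single vertex, form
an interval. An $n$-vertex graph of pathwidth $k$ has at most $kn$ edges.
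We need three further facts.

\begin{proposition}[{\cite[Theorem 7]{oblivious}}] \label{pr:mw}
Suppose that $V(H)$ can be ordered so that, for each prefix, every matching between the
prefix and the remaining vertices has at most $w$ edges. Then $\pw(H)\leq 2w$.
\end{proposition}

\begin{proposition}[cf.\ \cite{EST}] \label{pr:three}
Suppose that $H$ has three disjoint connected subgraphs of pathwidth at least $q$, and a
further vertex $a$ with a neighbour in each of them. Then $\pw(H)\geq q+1$.
\end{proposition}

Indeed, in a path decomposition of width $q$, each of the three subgraphs would fill a bag.
The middle one of these bags would miss the connected subgraph formed by $a$ and the other two.

\begin{proposition}[The KKM lemma \cite{KKM}] \label{pr:kkm}
Let $F_0,\dots,F_m$ be closed subsets of the simplex of probability vectors
$\lambda=(\lambda_0,\dots,\lambda_m)$. If every $\lambda$ belongs to some $F_s$ with
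$\lambda_s>0$, then $F_0,\dots,F_m$ have a common point.
\end{proposition}

\section{Split pathwidth and its relation to $d$-pathwidth and treewidth} \label{sec:graph}

\begin{definition}
A \emph{$d$-splitting} of $G$ is a graph obtained by replacing each vertex with at least one
and at most $d$ \emph{copies}, and each edge $\{u,v\}$ with one edge between a copy of $u$ and
a copy of $v$. We denote by $\spw_d(G)$ the least pathwidth of a $d$-splitting of $G$.
\end{definition}

If $G=G_1\cup\dots\cup G_d$, take the disjoint union of the $G_i$ and keep each edge of $G$
once. This is a $d$-splitting, so $\spw_d(G)\leq\pw_d(G)$. The gap can be very large.

\begin{theorem} \label{th:gap}
There is an infinite class of graphs $G$, with no isolated vertices, such that
$\spw_2(G)=O(1)$ and $\pw_2(G)=\Omega(|E(G)|)$.
\end{theorem}

{\bf Proof.}
By the existence of expanders and the expander mixing lemma \cite{HLW}, there are a constant
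$q\geq 3$ and infinitely many $q$-regular graphs $F$ in which any two disjoint sets of at least
$n/8$ vertices are joined by an edge, where $n=|V(F)|$. Let $G$ be the line graph of $F$.
The edges of $F$ at a vertex $v$ form a $q$-clique $Q_v$ of $G$. These cliques partition $E(G)$,
and each vertex of $G$ is in two of them. Their disjoint union shows that $\spw_2(G)\leq q-1$.

Let $G=G_1\cup G_2$, where we may assume that both subgraphs are spanning. A graph or its
complement is connected, so for each $v$ one of $G_1[Q_v]$ and $G_2[Q_v]$ is connected.
Say that $G_1[Q_v]$ is connected for at least $n/2$ vertices $v$. Fix a path decomposition of
$G_1$. For each such $v$, the positions whose bags meet $Q_v$ form an interval $J_v$.
If $v$ and $v'$ are adjacent in $F$, then $J_v$ and $J_{v'}$ intersect.

Let $i$ be the first position such that at least $n/8$ of the intervals end at or before $i$.
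Fewer than $n/8$ intervals end before $i$. By the choice of $F$, fewer than $n/8$ start after
$i$. Hence more than $n/4$ contain $i$, and bag $i$ has more than $n/8$ vertices.
As $|E(G)|=\binom{q}{2}n$, the theorem follows.
$\blacksquare$

\medskip
Conjecture 1 of \cite{split} asks, for each $d$, for a class of graphs of unbounded treewidth
with $\pw_d(G)=\Omega(\tw(G)\log|V(G)|)$. The next theorem provides one.

\begin{theorem} \label{th:conj}
For each $d\geq 1$ there are $k_d\geq 2$ and $\alpha_d>0$ such that, for every integer
$k\geq k_d$, there are infinitely many graphs $G$, with no isolated vertices, satisfying
$\alpha_d k\leq\tw(G)\leq k$ and
\[
\pw_d(G)\geq \spw_d(G)\geq \alpha_d\, k\log|V(G)|.
\]
\end{theorem}

The graph is built along a tree in which every node remembers a bounded number of its
ancestors, and the children of a node make all possible choices of what to remember. We show
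that, whatever the splitting, some choice imposes the same constraint as remembering all the
ancestors.

\medskip
{\bf Proof.}
Put $D=2d^2$. By Ramsey's theorem there is $r\geq 2$ such that every colouring of the edges of
$K_{r+1}$ with $dD$ colours has a monochromatic triangle. Put $b=2rD+1$.
Let $t,h\geq 1$ be integers.

We define a rooted tree $T$ with $h$ levels and, for each node $w$, a set $X(w)$ of at most
$r+1$ nodes. For the root, $X(w)=\{w\}$. If $w$ is not on the last level, then for each
$Y\subseteq X(w)$ with $|Y|\leq r$ it has $b$ children $w'$ with $X(w')=Y\cup\{w'\}$.
We call them the \emph{$Y$-children} of $w$. By construction,
\begin{itemize}
\item[$(*)$] each $y\in X(w)$ is $w$ or an ancestor of $w$, and $y\in X(w')$ for every
node $w'$ on the path from $y$ to $w$.
\end{itemize}

For each node $w$, the graph $G$ has its own set $U_w$ of $t$ vertices and its own set of
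$M=2d(r+1)t^2h+1$ further vertices, the \emph{probes} of $w$. Each probe of $w$ is adjacent to
all of $Q_w=\bigcup_{y\in X(w)}U_y$, and there are no other edges. Take $Q_w$ as the bag of $w$,
and attach to it a bag $Q_w\cup\{z\}$ for each probe $z$ of $w$. By $(*)$ this is a tree
decomposition. Also, $G$ contains $K_{t,t}$. Hence $t\leq\tw(G)\leq(r+1)t$.

Fix a $d$-splitting of $G$ and a path decomposition of it, and let $p$ be the largest size of
a bag. We are going to prove that
\begin{equation} \label{eq:ply}
p\geq th/(2d^2).
\end{equation}
For this purpose we may assume that $p\leq th$.

\begin{claim} \label{cl:pierce}
For each node $w$ there are at most $d$ bags that together contain a copy of every vertex of $Q_w$.
\end{claim}

{\bf Proof.}
The intervals of the copies of the vertices of $Q_w$ have at most $2d(r+1)t$ endpoints.
The bags at these positions contain copies of fewer than $M$ probes. Choose a probe $z$ of $w$
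with no copy in them. If the interval of a copy of $z$ meets the interval of a copy of
$u\in Q_w$, then the former is contained in the latter. Since $z$ is adjacent to all of $Q_w$,
it suffices to pick one position in the interval of each copy of $z$.
$\square$

\medskip
Let $f_w(i)$ be the number of copies of vertices of $U_w$ in bag $i$. A \emph{plateau} of $w$ is
a maximal interval of positions on which $f_w>t/(2d)$, provided that it contains a position
with $f_w\geq t/d$. At least $t/(2d)$ of the copies counted at that position first appear within
the plateau. There are at most $dt$ copies in total, so $w$ has at most $D$ plateaus.

Define a graph $A$ whose vertices are the pairs $(w,J)$, where $J$ is a plateau of $w$.
Join $(w,J)$ and $(y,J')$ if $y\in X(w)\setminus\{w\}$ and $J\cap J'\neq\emptyset$.
Putting $(w,J)$ into the bags with positions in $J$ gives a path decomposition of $A$.
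Different plateaus of one node are disjoint, so each bag has at most $2dp/t$ vertices. Thus
\begin{equation} \label{eq:aux}
\pw(A)+1\leq 2dp/t.
\end{equation}

Let $A_w$ be the subgraph of $A$ induced by the pairs whose node is $w$ or a descendant of $w$.
A \emph{territory} of $w$ is a connected component of $A_w$ that contains a pair $(w,J)$.
Each node has at most $D$ territories. If $y$ is an ancestor of $w$, then $A_w\subseteq A_y$,
and therefore
\begin{itemize}
\item[$(**)$] a territory of $w$ that meets a territory of $y$ is contained in it.
\end{itemize}
A set of at most $d$ vertices of $A$ is \emph{small}. It \emph{hits} a node if it meets a
territory of that node, and it hits a set of nodes if it hits each of them.

\begin{claim} \label{cl:hit}
For each node $w$, some small set hits $X(w)$.
\end{claim}

{\bf Proof.}
For each position $i$ given by Claim \ref{cl:pierce}, select the pair $(y_i,J_i)$ with
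$y_i\in X(w)$, $i\in J_i$ and $y_i$ as deep as possible, if such a pair exists.
Let $y\in X(w)$. One of these positions $i$ has $f_y(i)\geq t/d$, so it lies in a plateau $J$
of $y$. Either $(y_i,J_i)=(y,J)$, or $y_i$ is a proper descendant of $y$ and the two pairs are
adjacent by $(*)$. In both cases $(y_i,J_i)$ is in a territory of $y$.
$\square$

\begin{claim} \label{cl:repr}
For each node $w$ there is $Y\subseteq X(w)$ with $|Y|\leq r$ such that every small set
hitting $Y$ hits $X(w)$.
\end{claim}

{\bf Proof.}
Suppose not. Then $X(w)$ consists of $r+1$ nodes $y_1,\dots,y_{r+1}$, listed by increasing depth,
and for each $i$ some small set $S_i$ hits all of them except $y_i$. Number the elements of each
$S_i$ and the territories of each $y_j$. For $i<j$, colour $\{i,j\}$ with a pair $(c,c')$ such that
element $c$ of $S_i$ lies in territory $c'$ of $y_j$.

There is a monochromatic triangle $i<i'<j$, say of colour $(c,c')$. Element $c$ of $S_i$ lies
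in territory $c'$ of $y_{i'}$ and in territory $c'$ of $y_j$. By $(**)$, the former territory
contains the latter. Since $S_{i'}$ meets the latter, it hits $y_{i'}$, a contradiction.
$\square$

\begin{claim} \label{cl:child}
Let $w$ be a node not on the last level, and let $Y\subseteq X(w)$ with $|Y|\leq r$.
Then $w$ has a $Y$-child $w'$ with the following property. If a territory $R$ of $w'$ is
contained in a territory $R'$ of a proper ancestor of $w'$, then $\pw(R')>\pw(R)$.
\end{claim}

{\bf Proof.}
There are at most $rD$ vertices $a=(y,J)$ with $y\in Y$. For each of them, consider the
$Y$-children that have a territory adjacent to $a$. Rank these children by the largest pathwidth
of such a territory and mark the top two, or all of them if there are fewer than two.
As $b>2rD$, some $Y$-child $w'$ is never marked.

Let $R\subseteq R'$ be as in the claim. The graph $R'$ is connected and has a vertex outside
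$A_{w'}$, so some vertex $a=(y,J)$ of $R'$ outside $R$ has a neighbour in $R$. Since $R$ is a
component of $A_{w'}$, the vertex $a$ is outside $A_{w'}$. By $(*)$ and the definition of $A$,
this forces $y\in Y$. Hence two other $Y$-children were marked for $a$. They have territories
of pathwidth at least $\pw(R)$ that are adjacent to $a$ and so are contained in $R'$.
Now apply Proposition \ref{pr:three}.
$\square$

\medskip
Let $w_1$ be the root. Given $w_i$ with $i<h$, choose $Y$ by Claim \ref{cl:repr} and a $Y$-child
$w_{i+1}$ by Claim \ref{cl:child}. A small set that hits $X(w_{i+1})$ hits $Y$ and hence
$X(w_i)$. So the small set that Claim \ref{cl:hit} gives for $w_h$ hits all of $w_1,\dots,w_h$.
One of its elements lies in territories of at least $h/d$ of these nodes. These territories
are nested by $(**)$, and their pathwidths are distinct by Claim \ref{cl:child}.
Thus $\pw(A)+1\geq h/d$, and \eqref{eq:aux} yields \eqref{eq:ply}.

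Finally, put $k_d=r+1$. Given $k\geq k_d$, take $t=\lfloor k/(r+1)\rfloor\geq k/(2r+2)$ and any
$h\geq\max(4d^2,\log k)$. Then $t\leq\tw(G)\leq k$, and \eqref{eq:ply} gives
$\spw_d(G)\geq th/(4d^2)$. Moreover, $|V(G)|\leq(2^{r+1}b)^h(t+M)$, so $\log|V(G)|$ is at most
$h$ times a constant depending only on $d$.
$\blacksquare$

\section{An upper bound depending on split pathwidth} \label{sec:upper}
The upper bound is the usual dynamic programming over a path decomposition, applied to a
splitting.

\begin{theorem} \label{th:upper}
For each $d\geq1$, the CNF $\psi(G)$ is represented by a $d$-MNBP of size at most
$10\cdot 2^{\spw_d(G)}|E(G)|$.
\end{theorem}

{\bf Proof.}
Let $H$ be a $d$-splitting of pathwidth $k=\spw_d(G)$. Delete its isolated vertices, so that
$|V(H)|\leq 2|E(G)|$. Scanning a path decomposition gives a sequence of at most $5|E(G)|$
operations on a current set of at most $k+1$ vertices, which starts and ends empty. Each vertex
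of $H$ is \emph{added} once and later \emph{removed}. Each edge is \emph{checked} once, while
both its ends are present.

The program has a layer for each state of this sequence. The nodes of a layer are the subsets
$I$ of the current set. The arcs from $I$ to the next layer are as follows.
\begin{itemize}
\item If a copy $u'$ of $u$ is added, there is an unlabelled arc to $I$ and an arc labelled $u$
to $I\cup\{u'\}$.
\item If $u'$ is removed, there is an unlabelled arc to $I\setminus\{u'\}$.
\item If the edge $\{u',v'\}$ replacing $e$ is checked, there is an arc to $I$. It is labelled
$e$ if $u',v'\notin I$ and is unlabelled otherwise.
\end{itemize}
Every source-sink path has a label from every clause. A satisfying assignment is carried by the
path that puts into $I$ exactly the copies of true vertices. A path reads each vertex at most $d$
times and each edge at most once. Each operation contributes at most $2^{k+1}$ arcs.
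$\blacksquare$

\medskip
Together with Theorem \ref{th:gap}, this answers Open Question 1 of \cite{split}.

\begin{corollary}
There is an infinite class of graphs $G$ with $\pw_2(G)=\Omega(|E(G)|)$ such that $\psi(G)$ has a
$2$-MNBP of size $O(|E(G)|)$.
\end{corollary}

\section{Lower bounds depending on split pathwidth} \label{sec:lower}

\begin{theorem} \label{th:lower}
There is an absolute constant $\varepsilon>0$ such that, for all $d\geq1$ and all non-empty graphs
$G$ with no isolated vertices, every $d$-MNBP $Z$ representing $\psi(G)$ satisfies
\[
|Z|\geq 2^{\varepsilon\cdot\spw_d(G)/\log(d+1)}.
\]
\end{theorem}

We first derive the two applications.

\begin{corollary}
For all $n\geq2$ and $d\geq1$, the smallest $d$-MNBP for $\psi(K_n)$ has size at least
$2^{\Omega(n/(d\log(d+1)))}$ and at most $O(2^{n/d}n^2)$.
\end{corollary}

{\bf Proof.}
A $d$-splitting of $K_n$ has at most $dn$ vertices and exactly $\binom n2$ edges, so
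$\spw_d(K_n)\geq(n-1)/(2d)$. In the other direction, divide the vertices into at most $d$ parts
of size at most $\lceil n/d\rceil$. The edges that meet one part form a graph of pathwidth at
most $\lceil n/d\rceil$, so $\spw_d(K_n)\leq\lceil n/d\rceil$.
Apply Theorems \ref{th:lower} and \ref{th:upper}.
$\blacksquare$

\begin{corollary}
For each $d\geq1$ there is $\beta_d>0$ such that, for every integer $k\geq k_d$, infinitely many
monotone $3$-CNFs of primal treewidth at most $k$ require $d$-MNBPs of size at least
$n^{\beta_d k}$, where $n$ is the number of variables.
\end{corollary}

{\bf Proof.}
Apply Theorem \ref{th:lower} to the graphs of Theorem \ref{th:conj}, and use $n\leq|V(G)|^2$.
$\blacksquare$

\medskip
The plan for Theorem \ref{th:lower} is to read a splitting off a single path $P$ of $Z$, which
carries a typical assignment. Suppose that the clause of $e=\{u,v\}$ is verified on a part of $P$
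where $u$ cannot be read. Then the two ends of this part reveal that $v$ or $e$ is true. Two nodes
hold only $O(\log|Z|)$ bits, so they cannot reveal this for a large matching. However, the
relevant parts of $P$ have many different lengths, and we cannot afford $\log|Z|$ bits for each
scale. We therefore replace the nodes of $P$ by random nodes that lie between them. Each scale is
sampled with the help of the previous one, and then the costs telescope.

\medskip
Fix $G$, $d$ and $Z$, and let $N$ be the number of nodes of $Z$. Write $a\preceq b$ if $Z$ has a
path, possibly trivial, from $a$ to $b$. Let $Z[a,b]$ be the set of nodes $z$ with
$a\preceq z\preceq b$, and let $\Var(a,b)$ be the set of all labels of paths from $a$ to $b$.

\begin{definition}
An edge $e$ of $G$ is \emph{open} at a node $a$ if some path from the source to $a$ has no label
from $C_e$. Otherwise $e$ is \emph{closed} at $a$.
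\end{definition}

Every edge is open at the source. Every edge is closed at the sink, because a source-sink path
carries the assignment in which only its labels are true. Concatenating paths, we obtain:
\begin{itemize}
\item[(O)] if $e$ is open at $a$ and some path from $a$ to $b$ has no label from $C_e$, then $e$
is open at $b$.
\end{itemize}

\begin{definition}[{\bf The random array}]
Put $L=\lceil\log(2N)\rceil$. The random array $\mathbf z$ consists of nodes $z_{j,i}$, where
$0\leq j\leq L$ and $1\leq i\leq 6$, and is drawn row by row. The six nodes of row $j$ are drawn
independently and uniformly from $Z[z_{j-1,1},z_{j-1,6}]$. If $j=0$ or this set is empty, they are
drawn from all the nodes of $Z$ instead.

The array \emph{flags} an ordered pair $(u,v)$, where $e=\{u,v\}\in E(G)$, if for some $j$:
\begin{itemize}
\item $e$ is open at $z_{j,2}$ and closed at $z_{j,5}$;
\item $C_e$ is disjoint from $\Var(z_{j,2},z_{j,3})$ and from $\Var(z_{j,4},z_{j,5})$;
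\item $u\notin\Var(z_{j,2},z_{j,5})$.
\end{itemize}
Let $\nu(\mathbf z)$ be the largest size of a matching of $G$ in which every edge is flagged in
some orientation. A set $S\subseteq V(G)$ \emph{respects} $\mathbf z$ if no flagged pair $(u,v)$
has $u\in S$ and $v\notin S$.
\end{definition}

\begin{lemma} \label{le:S}
There is $S\subseteq V(G)$ such that
$\displaystyle\sum_{\mathbf z:\ S\text{ respects }\mathbf z}
\Pr(\mathbf z)\,(4/3)^{\nu(\mathbf z)}\leq 1$.
\end{lemma}

{\bf Proof.}
A uniformly random $S$ respects a given array $\mathbf z$ with probability at most
$(3/4)^{\nu(\mathbf z)}$. So the expectation of the sum is at most $1$.
$\blacksquare$

\medskip
Fix such an $S$. Make a vertex variable true exactly when it is in $S$, and an edge variable true
exactly when both its ends are outside $S$. This assignment satisfies $\psi(G)$. Fix a path
$P=p_0,\dots,p_m$ that carries it. For $1\leq i\leq m$, \emph{step} $i$ is the arc of $P$ from
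$p_{i-1}$ to $p_i$.

For a variable $x$, let $r_x(a)$ be the largest number of arcs labelled $x$ on a path from the
source to $a$. Step $i$ is a \emph{jump} of $x$ if $r_x(p_i)>r_x(p_{i-1})$. The function $r_x$ does
not decrease along $P$, is $0$ at the source, and is between $1$ and $d$ at the sink. Hence each
variable has at least one and at most $d$ jumps.

Next we let $P$ be traversed in real time, at a speed to be chosen later. A \emph{clock} is a
probability vector $\lambda=(\lambda_0,\dots,\lambda_m)$. Given a clock, put $\tau_0=0$ and
$\tau_{s+1}=\tau_s+\lambda_s+1/N$. Since $m+1\leq N$, we have $\tau_{m+1}\leq2$. Put $p(t)=p_s$
for $t\in[\tau_s,\tau_{s+1})$, $p(t)=p_0$ for $t<0$, and $p(t)=p_m$ for $t\geq\tau_{m+1}$.
Thus step $i$ happens at time $\tau_i$. If $x\in\Var(a,b)$, then $r_x(b)>r_x(a)$, and so:
\begin{itemize}
\item[(J)] if $t\leq t'$ and $x\in\Var(p(t),p(t'))$, then $x$ has a jump at a time in $(t,t']$.
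\end{itemize}

\begin{definition}
Given a clock $\lambda$, an edge $e=\{u,v\}$ is \emph{visible} from $s\in\{0,\dots,m\}$ if there
are a real number $c$ and an integer $0\leq j\leq L$ such that, with $\ell=2^{-j}$:
\begin{itemize}
\item[(V1)] at least one of $u$ and $v$ has no jump at a time in $[c-\ell,c+\ell]$;
\item[(V2)] the set of $t\in[c-\ell,c]$ with $e$ open at $p(t)$ and the set of $t\in[c,c+\ell]$
with $e$ closed at $p(t)$ both have measure greater than $\ell/3$;
\item[(V3)] $[\tau_s,\tau_{s+1}]\subseteq(c-3\ell,c+3\ell)$.
\end{itemize}
Let $\mu_\lambda(s)$ be the largest size of a matching of edges visible from $s$.
\end{definition}

The following lemma contains the telescoping argument. It is proved in the appendix.

\begin{lemma} \label{le:average}
There is $W=O(\log(d+1)\log N)$, with an absolute implied constant, such that
$\sum_{s=0}^m\lambda_s\mu_\lambda(s)\leq W$ for every clock $\lambda$.
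\end{lemma}

A suitable clock turns this bound on the average into a bound on the maximum.

\begin{lemma} \label{le:clock}
There is a clock $\lambda$ such that $\mu_\lambda(s)\leq W$ for all $s$.
\end{lemma}

{\bf Proof.}
The times $\tau_i$, and the measures in (V2) for fixed $c$ and $j$, depend continuously on
$\lambda$. So (V1)--(V3) are open conditions on $\lambda$, and an edge visible from $s$ stays
visible after a small enough change of the clock. Hence the sets
$F_s=\{\lambda:\mu_\lambda(s)\leq W\}$ are closed. By Lemma \ref{le:average}, each $\lambda$
belongs to some $F_s$ with $\lambda_s>0$. Apply Proposition \ref{pr:kkm}.
$\blacksquare$

\medskip
The last lemma tells us which copies of its ends an edge should join.

\begin{lemma} \label{le:link}
For every clock and every edge $e=\{u,v\}$ there are a jump $i$ of $u$ and a jump $i'$ of $v$,
possibly equal, such that:
\begin{enumerate}
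\item no jump of $u$ or $v$ lies strictly between $i$ and $i'$;
\item if $\min(i,i')\leq h\leq\max(i,i')$, then step $h$ has a label from $C_e$, or $e$ is visible
from $h-1$ or from $h$.
\end{enumerate}
\end{lemma}

{\bf Proof.}
Let $f$ be a continuous piecewise linear function on $\mathbb R$ with slope $1$ while $e$ is open
at $p(t)$ and slope $-1$ while $e$ is closed at $p(t)$. It increases before $\tau_1$ and decreases
after $\tau_m$. So it attains its maximum at a time $c=\tau_{i_0}$ such that $e$ is open at
$p_{i_0-1}$ and closed at $p_{i_0}$. By (O), step $i_0$ has a label from $C_e$.

Let $\rho\geq0$ be least such that both $u$ and $v$ have jumps at times in $[c-\rho,c+\rho]$.
Among these jumps, choose $i$ for $u$ and $i'$ for $v$ with $|i-i'|$ as small as possible.
This gives the first property. If $\rho=0$, then $i=i'=i_0$ and the second property holds too.

Otherwise $\rho$ is the distance between the times of two different steps, so $1/N\leq\rho\leq2$.
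Choose the integer $j$ for which $\ell=2^{-j}$ satisfies $\ell<\rho\leq2\ell$. Then
$0\leq j\leq L$, and (V1) holds because $\ell<\rho$. Since $f(c\pm\ell)\leq f(c)$, both measures
in (V2) are at least $\ell/2$. The interval $[c-\rho,c+\rho]$ contains $\tau_h$ and the time of at
least one other step. It therefore contains $[\tau_{h-1},\tau_h]$ or $[\tau_h,\tau_{h+1}]$, and
(V3) holds for $s=h-1$ or $s=h$.
$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{th:lower}.}
Take the clock of Lemma \ref{le:clock}. Define a $d$-splitting $H$ of $G$ as follows. The copies
of $u$ are the pairs $(u,i)$, where $i$ is a jump of $u$. An edge $\{u,v\}$ is replaced by
$\{(u,i),(v,i')\}$, where $i$ and $i'$ are given by Lemma \ref{le:link}. Order $V(H)$ by the second
coordinate, breaking ties arbitrarily.

Consider a non-empty prefix, and let $h$ be the second coordinate of its last vertex. Call an
edge of $H$ \emph{crossing} if exactly one of its ends is in the prefix. A crossing edge
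$\{(u,i),(v,i')\}$ has $\min(i,i')\leq h\leq\max(i,i')$. So the edge of $G$ that it replaces is
visible from $h-1$, or is visible from $h$, or has the label of step $h$ in its clause. A matching
of $G$ has at most $W$ edges of each of the first two kinds and at most one of the third.
Hence all these edges of $G$ are covered by at most $2(2W+1)$ vertices.

By the first property in Lemma \ref{le:link}, if $(u,i)$ is an end of a crossing edge, then $i=h$,
or $i$ is the last jump of $u$ before $h$, or $i$ is the first jump of $u$ after $h$. So the
crossing edges are covered by at most $6(2W+1)$ vertices of $H$, and they contain no larger
matching. Proposition \ref{pr:mw} gives
\[
\spw_d(G)\leq\pw(H)\leq12(2W+1)=O(\log(d+1)\log N).
\]
As $|Z|\geq3$, we have $N\leq|Z|+1\leq|Z|^2$, and the theorem follows.
$\blacksquare$

\medskip
The factor $\log(d+1)$ enters at one point only. In the proof of Lemma \ref{le:average}, certain
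time windows must be short enough to avoid the at most $3d$ jumps of the variables of a clause.

\begin{question}
Does every $d$-MNBP for $\psi(G)$ have size $2^{\Omega(\spw_d(G))}$, with a constant independent
of $d$?
\end{question}

Our constants in Theorem \ref{th:conj} come from Ramsey's theorem.

\begin{question}
Can $k_d$ and $1/\alpha_d$ be bounded by a polynomial in $d$?
\end{question}

\begin{thebibliography}{99}
\bibitem{Bol} B. Bollob\'as. On generalized graphs.
\emph{Acta Math. Acad. Sci. Hungar.}, 16:447--452, 1965.
\bibitem{BRS} A. Borodin, A. Razborov and R. Smolensky. On lower bounds for read-$k$-times
branching programs. \emph{Computational Complexity}, 3:1--18, 1993.
\bibitem{EST} J. Ellis, I. H. Sudborough and J. Turner. The vertex separation and search number
of a graph. \emph{Information and Computation}, 113:50--79, 1994.
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary
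metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 69:485--497, 2004.
\bibitem{GSU} M. Goetze, P. Stumpf and T. Ueckerdt. Boundedness and separation in the graph
covering number framework. arXiv:2504.17458, 2025.
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications.
\emph{Bull. Amer. Math. Soc.}, 43:439--561, 2006.
\bibitem{KKM} B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur
$n$-dimensionale Simplexe. \emph{Fund. Math.}, 14:132--137, 1929.
\bibitem{KU} K. Knauer and T. Ueckerdt. Three ways to cover a graph.
\emph{Discrete Mathematics}, 339:745--758, 2016.
\bibitem{LR} O. Lachish and I. Razgon. Non-deterministic branching programs with logarithmic
repetition cannot efficiently compute small monotone CNFs. arXiv:1604.01560, 2016.
\bibitem{readonce} I. Razgon. On the read-once property of branching programs and CNFs of bounded
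treewidth. arXiv:1411.0264, 2014.
\bibitem{oblivious} I. Razgon. On oblivious branching programs with bounded repetition that cannot
efficiently compute CNFs of bounded treewidth. arXiv:1510.02951, 2015.
\bibitem{twotypes} I. Razgon. Two types of branching programs with bounded repetition that cannot
efficiently compute monotone 3-CNFs. arXiv:1510.05486, 2015.
\bibitem{split} I. Razgon. The splitting power of branching programs of bounded repetition and
CNFs of bounded width. arXiv:2201.02173, 2022.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{le:average}}
Fix a clock $\lambda$. Put $\kappa=\lceil\log(36d)\rceil$, $\delta=2^{-\kappa}$ and
$\ell_j=2^{-j}$. For $\xi,\eta\in[-4,4]$ let
\[
(\gamma_1,\dots,\gamma_6)=(-5,\ \xi,\ \xi+\delta,\ \eta-2\delta,\ \eta-\delta,\ 5-\delta).
\]
Each interval $[\gamma_i,\gamma_i+\delta]$ is contained in $[-5,5]$. For a real number $t$, define
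\begin{align*}
A_j&=Z[\,p(t-10\ell_j),\ p(t+10\ell_j)\,],\\
B_{j,i}&=Z[\,p(t+\gamma_i\ell_j),\ p(t+(\gamma_i+\delta)\ell_j)\,],\\
\cost(t,\xi,\eta)&=\sum_{j=0}^L\sum_{i=1}^6\log\frac{|A_j|}{|B_{j,i}|}.
\end{align*}
Since $\emptyset\neq B_{j,i}\subseteq A_j$, the cost is finite and non-negative. An array is
\emph{faithful} to $(t,\xi,\eta)$ if $z_{j,i}\in B_{j,i}$ for all $j$ and $i$.

We show that the cost is small on average. We then show that a large visible matching forces a
large cost, since otherwise the faithful arrays would violate Lemma \ref{le:S}.

\begin{claim} \label{cl:integral}
For all $\xi$ and $\eta$,
$\int_{\mathbb R}\cost(t,\xi,\eta)\,dt\leq204(\kappa+5)\log N$.
\end{claim}

{\bf Proof.}
For $r\geq0$ let $\phi(r)=\int_{\mathbb R}\log|Z[p(t),p(t+r)]|\,dt$. This function is non-negative
and non-decreasing. The integrand is zero unless $-r\leq t\leq2$, so $\phi(r)\leq(r+2)\log N$.
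By translation invariance, the integral in the claim equals
\[
6\sum_{j=0}^L\bigl(\phi(20\ell_j)-\phi(\delta\ell_j)\bigr)
\leq6\sum_{j=0}^L\bigl(\phi(2^{5-j})-\phi(2^{-\kappa-j})\bigr).
\]
In the last sum, the positive term with index $j\geq\kappa+5$ cancels the negative term with index
$j-\kappa-5$. Hence the right side is at most $6(\kappa+5)\phi(32)\leq204(\kappa+5)\log N$.
$\square$

\begin{claim} \label{cl:prob}
If $t\in[0,2]$, the random array is faithful with probability at least $2^{-\cost(t,\xi,\eta)}$.
\end{claim}

{\bf Proof.}
Row $0$ is drawn from the set of all nodes, which equals $A_0$. Let $j\geq1$ and suppose that
$z_{j-1,i}\in B_{j-1,i}$ for all $i$. Since $\ell_{j-1}=2\ell_j$,
\[
p(t-10\ell_j)\preceq z_{j-1,1}\preceq p(t-5\ell_j),\qquad
p(t+5\ell_j)\preceq z_{j-1,6}\preceq p(t+10\ell_j).
\]
So row $j$ is drawn from a set that contains every $B_{j,i}$ and is contained in $A_j$.
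Conditionally on the earlier rows, its six nodes all fall into their sets $B_{j,i}$ with
probability at least $\prod_{i=1}^6(|B_{j,i}|/|A_j|)$. Multiply over $j$.
$\square$

\begin{claim} \label{cl:sound}
If $\xi+\delta\leq\eta-\delta$, then $S$ respects every faithful array.
\end{claim}

{\bf Proof.}
Suppose that row $j$ of a faithful array flags $(u,v)$, and let $e=\{u,v\}$. Put
$a=p(t+(\xi+\delta)\ell_j)$ and $b=p(t+(\eta-\delta)\ell_j)$. Then $a$ is not after $b$ on $P$, and
\[
z_{j,2}\preceq a\preceq z_{j,3},\qquad z_{j,4}\preceq b\preceq z_{j,5}.
\]
Take a path from $z_{j,2}$ to $a$, follow $P$ from $a$ to $b$, and continue to $z_{j,5}$.
By (O), the resulting path has a label from $C_e$. The labels of its first part belong to
$\Var(z_{j,2},z_{j,3})$ and those of its last part to $\Var(z_{j,4},z_{j,5})$, so this label lies
on $P$. It is not $u$, because $u\notin\Var(z_{j,2},z_{j,5})$. Hence $v$ or $e$ is true in the
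assignment defined by $S$. In the first case $v\in S$, and in the second $u\notin S$.
$\square$

\medskip
Now fix $s$, a time $t\in[\tau_s,\tau_{s+1})$, and a matching of $\mu_\lambda(s)$ edges visible
from $s$. For each edge $e$ of the matching, fix $c$ and $j$ as in the definition of visibility,
and write $\ell=\ell_j$, $y=t+\xi\ell$ and $y'=t+\eta\ell$. We say that $(\xi,\eta)$
\emph{catches} $e$ if both of the following hold.
\begin{itemize}
\item $y\in[c-\ell,c]$, $e$ is open at $p(y)$, and no variable of $C_e$ has a jump at a time in
$[y,y+2\delta\ell]$.
\item $y'\in[c,c+\ell]$, $e$ is closed at $p(y')$, and no variable of $C_e$ has a jump at a time in
$[y'-2\delta\ell,y']$.
\end{itemize}
Let $g(\xi,\eta)$ be the number of caught edges of the matching.

\begin{claim} \label{cl:catch}
$g(\xi,\eta)\log(4/3)\leq\cost(t,\xi,\eta)$.
\end{claim}

{\bf Proof.}
We may assume that some edge is caught. Let $e=\{u,v\}$ be any caught edge, named so that $u$ has
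no jump in $[c-\ell,c+\ell]$. By (O) and (J), a variable of $C_e$ has a jump in $(y,y']$. This jump
comes after $y+2\delta\ell$ and before $y'-2\delta\ell$. Hence $\xi+2\delta<\eta-2\delta$, and
Claim \ref{cl:sound} applies.

Let $\mathbf z$ be faithful. Then
\[
p(y)\preceq z_{j,2}\preceq z_{j,3}\preceq p(y+2\delta\ell)\preceq
p(y'-2\delta\ell)\preceq z_{j,4}\preceq z_{j,5}\preceq p(y').
\]
By (J), $C_e$ is disjoint from $\Var(p(y),p(y+2\delta\ell))$ and from
$\Var(p(y'-2\delta\ell),p(y'))$. So it is disjoint from $\Var(z_{j,2},z_{j,3})$ and
$\Var(z_{j,4},z_{j,5})$. For the same reason, no path from $p(y)$ to $z_{j,2}$ or from $z_{j,5}$ to
$p(y')$ has a label from $C_e$. By (O), $e$ is open at $z_{j,2}$ and closed at $z_{j,5}$.
Finally, (J) gives $u\notin\Var(p(y),p(y'))$, so $u\notin\Var(z_{j,2},z_{j,5})$.
Thus $\mathbf z$ flags $(u,v)$.

We have shown that every faithful array is respected by $S$ and has
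$\nu(\mathbf z)\geq g(\xi,\eta)$. By Lemma \ref{le:S} and Claim \ref{cl:prob},
$2^{-\cost(t,\xi,\eta)}(4/3)^{g(\xi,\eta)}\leq1$.
$\square$

\medskip
Choose $\xi$ and $\eta$ independently and uniformly from $[-4,4]$, and consider an edge $e$ of the
matching. The times $y$ and $y'$ are independent and uniform on $[t-4\ell,t+4\ell]$, and this
interval contains $[c-\ell,c+\ell]$ by (V3). The variables of $C_e$ have at most $3d$ jumps in
total. By (V2), the values of $y$ that meet the first condition for catching $e$ have measure
at least
\[
\ell/3-3d\cdot2\delta\ell\geq\ell/6.
\]
The same holds for $y'$ and the second condition. So $e$ is caught with probability at least
$1/48^2$, and Claim \ref{cl:catch} gives
\[
\mu_\lambda(s)\leq\frac{48^2}{\log(4/3)}\;\mathbb E_{\xi,\eta}\,\cost(t,\xi,\eta)
\qquad\text{for all } t\in[\tau_s,\tau_{s+1}).
\]
The intervals $[\tau_s,\tau_{s+1})$ are disjoint and have length at least $\lambda_s$.
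Integrating over them and using Claim \ref{cl:integral}, we obtain
\[
\sum_{s=0}^m\lambda_s\mu_\lambda(s)\leq
\frac{48^2\cdot204\,(\kappa+5)}{\log(4/3)}\,\log N.
\]
The right side does not depend on $\lambda$ and is $O(\log(d+1)\log N)$, so we can take it as $W$.
$\blacksquare$

\end{document}
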